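# On the Limits of $n^{1/2}$ Consistency for Geometric Quantiles

Claude

*Autonomous unpublished manuscript*

Sample geometric quantiles converge at the rate $n^{-1/2}$ under every fixed distribution with a bounded density on $\mathbb R^d$, $d\ge2$. We determine how much of this survives when the distribution is allowed to vary. The quantile function is estimated in $L^p$ over the indices $|u|\le r<1$, uniformly over all distributions on the unit ball. The minimax rate is $n^{-1/2}$ for $p<(d+1)/2$, acquires a logarithmic factor at $p=(d+1)/2$, and is $n^{-(d+1)/(4p)}$ for larger $p$. The sample quantile attains these rates, and no other norm in the definition of the quantiles gives a better one. We also find the exact order of the risk under a large bound $M$ on the density, jointly in $n$ and $M$. A Bahadur representation and a central limit theorem hold in $L^p$ for every distribution on $\mathbb R^d$ if and only if $p<(d+1)/2$. Finally, over all distributions on the unit ball, the volume that serves as a multivariate interquartile range has minimax rate $n^{-1/4}$ for $d=2$, $n^{-1/2}\log n$ for $d=3$, and $n^{-1/2}$ for $d\ge4$.

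KEY WORDS: Bahadur representation; Geometric quantiles; Minimax lower bound; Multivariate interquartile range; Quantile process; Sobolev regularity.

## 1. INTRODUCTION

A univariate quantile is hard to estimate when it falls in a gap of the distribution. Chaudhuri (1996) showed that this difficulty disappears for geometric quantiles in dimensions $d\ge2$. Any locally bounded density, positive or not, gives $n^{1/2}$ consistency and a Bahadur representation. He also anticipated weak convergence of the quantile process under regularity conditions, extended the definition to other norms, and proposed the volume of a quantile ball as an interquartile range.

The theory for a fixed distribution has since been refined considerably. Koltchinskii (1994) and Arcones (1998) sharpened the remainder term, Koltchinskii (1997) proved functional limit theorems, and Romon (2022) treated infinite-dimensional spaces. Konen (2022) derived regularity of the quantile function from regularity of the density. Cardot, Cénac, and Godichon-Baggioni (2017) and Minsker and Strawn (2024) gave finite-sample bounds for the geometric median. The rates in this literature rest on a nondegenerate Hessian, and their constants can grow without bound as the distribution approaches a straight line. For distributions on a line, Paindaveine and Virta (2021) proved that the quantile is unique whenever its index is not parallel to the line.

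What appears to be missing is the best accuracy that can be guaranteed without such a nondegeneracy condition. At a single index nothing can be guaranteed, because an arbitrarily small transfer of mass between two points can move the quantile from one to the other. It is therefore natural to integrate the error over the indices. For $d=1$, the worst-case $L^p$ error of the sample quantile function over distributions on a bounded interval is of order $n^{-1/(2p)}$ (see Bobkov and Ledoux 2019), so that the rate $n^{-1/2}$ holds only for $p=1$.

This article solves the problem for every $d\ge2$. The critical exponent turns out to be $(d+1)/2$. Two consequences are displayed below. The entries are minimax orders over all distributions on the unit ball, with indices restricted to $|u|\le r<1$.

| Risk | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| Mean integrated squared error of the quantile function | $n^{-3/4}$ | $n^{-1}\log n$ | $n^{-1}$ |
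| Mean absolute error of the volume of the quantile ball | $n^{-1/4}$ | $n^{-1/2}\log n$ | $n^{-1/2}$ |

Thus the parametric rate, which holds for a fixed regular distribution from dimension two onward, is uniform in these two problems only from dimension four onward.

Section 2 develops the deterministic theory. Section 3 contains the lower bounds, the matching upper bounds, and the limit theorem. Section 4 offers some remarks, and all proofs are in the Appendix.

## 2. GEOMETRIC QUANTILES: REGULARITY AND STABILITY

### 2.1 Definitions and Basic Facts

Throughout, $d\ge2$, $\kappa=(d+1)/2$, and $B_s=\{u\in\mathbb R^d:|u|\le s\}$. Put $S(x)=x/|x|$, with $S(0)=0$. For a random vector $X$ with distribution $P$, define
$$\varphi_P(q)=E(|X-q|-|X|),\qquad R_P(q)=E\,S(q-X),\qquad \psi_P(u)=\sup_q\{\langle u,q\rangle-\varphi_P(q)\}.$$
The geometric quantiles of index $u$, $|u|<1$, are the points attaining this supremum. They form the set $\mathcal Q_P(u)=\partial\psi_P(u)$, which is a single point for almost every $u$. We write $Q_P(u)$ for its element of least norm. Note that $q\in\mathcal Q_P(u)$ if and only if $u$ belongs to $\partial\varphi_P(q)=R_P(q)+P(\{q\})B_1$.

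Fix $r\in(0,1)$ and $\eta\ge0$ with $r+2\eta<1$. For $1\le M\le\infty$, let $\mathcal P(\eta,M)$ consist of the distributions that satisfy $P(|X|>1)\le\eta$ and have a density bounded by $M$. When $M=\infty$, no density is required. Thus $\mathcal P(0,\infty)$ is the set of all distributions on $B_1$, and $\eta>0$ allows arbitrarily heavy tails.

Let $\|\cdot\|_p$ be the norm of $L^p(B_r)$, $1\le p\le\infty$. Put $h_M=M^{-2/(d-1)}$, with $h_\infty=0$, and
$$W_p(h)=\begin{cases}1,&1\le p<\kappa,\\ \{\log(e+1/h)\}^{1/\kappa},&p=\kappa,\\ h^{\kappa/p-1},&\kappa<p\le\infty.\end{cases}$$
Unless otherwise stated, positive constants depend only on $d,p,r,\eta$, and on the radius $s$ where it appears. They never depend on $n$, $M$, or $P$.

We measure the distance between two distributions by the Lipschitz constant $\Delta(P,P')$ of $\varphi_P-\varphi_{P'}$. It is at most $\sup_q|R_P(q)-R_{P'}(q)|$, and hence at most twice the total variation distance. The following facts are standard in substance; compare Singha, Kratz, and Vadlamani (2026, thm. 3.1) for (a), and Koltchinskii (1997) for (b) and (c).

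**Fact 2.1.1.**

(a) If $P\in\mathcal P(\eta,\infty)$, $s+2\eta<1$, and $|u|\le s$, then $\mathcal Q_P(u)$ is a nonempty subset of the ball of radius $L_s=2/(1-s-2\eta)$ about the origin.

(b) If $q\in\mathcal Q_{P'}(u)$, then $\partial\varphi_P(q)$ contains a point within $\Delta(P,P')$ of $u$.

(c) If $P_n$ is the empirical distribution of $n$ iid observations from any $P$, then $E\,\Delta(P,P_n)^k\le C_{d,k}\,n^{-k/2}$ for every $k\ge1$.

### 2.2 A Universal Regularity Property

A univariate quantile function can jump, and in general it has only bounded variation. In higher dimensions every geometric quantile function is more regular than this. We write $\|\cdot\|$ for the operator norm of a matrix.

**Theorem 2.2.1.** Let $0<s<1-2\eta$ and $P\in\mathcal P(\eta,M)$. In the interior of $B_s$, the function $Q_P$ belongs to the Sobolev space $W^{1,p}$ for every $1\le p<\kappa$, and
$$\operatorname{vol}\{u\in B_s:\|DQ_P(u)\|>t\}\le Ct^{-\kappa}\qquad(t>0).$$
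If $M<\infty$, then also $\|DQ_P\|\le C/h_M$ almost everywhere in $B_s$.

The reason is geometric. If $\|DQ_P(u)\|\ge1/h$, then the bulk of the distribution lies close to a line through $Q_P(u)$. We show that all such indices $u$ lie in a single cylinder of radius $Ch^{1/2}$, and that $Q_P$ moves mainly along the axis of this cylinder there. Its total movement along each line parallel to the axis is bounded, by monotonicity. These indices therefore have volume at most $Ch\cdot h^{(d-1)/2}$.

A related observation is due to Cohen, Lee, Miller, Pachocki, and Sidford (2016). Their algorithm for the geometric median exploits the fact that a smoothed objective has only one badly conditioned direction, which changes slowly along their central path.

**Theorem 2.2.2.** There is a $\delta_0>0$ with the following property. If $P\in\mathcal P(\eta,M)$, $0<\delta\le\delta_0$, and $P'$ is any distribution with $\Delta(P,P')\le\delta$, then
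$$\|Q_{P'}-Q_P\|_p\le C\,\delta\,W_p(\delta+h_M).$$

## 3. MINIMAX RATES AND LARGE-SAMPLE BEHAVIOR

### 3.1 Estimation of the Quantile Function

Let $X_1,\dots,X_n$ be iid with distribution $P$, let $\hat Q_n=Q_{P_n}$, and put
$$\varepsilon_n(p,M)=n^{-1/2}\,W_p(n^{-1/2}+h_M).$$
Our main result is a lower bound for all estimates.

**Theorem 3.1.1.** There is an $M_0=M_0(d,r)\ge1$ with the following property. For $M_0\le M\le\infty$, $1\le p\le\infty$, $n\ge1$, and every estimate $\tilde Q_n$, some $P\in\mathcal P(0,M)$ satisfies
$$\Pr\{\|\tilde Q_n-Q_P\|_p\ge c\,\varepsilon_n(p,M)\}\ge1/4.$$

The sample quantile attains this bound. Let $\bar Q_n(u)$ be the projection of $\hat Q_n(u)$ onto the ball of radius $L_r$ about the origin. When $\eta=0$, the projection has no effect. When $\eta>0$, it guards against rare samples that contain too many outliers.

**Theorem 3.1.2.** For $1\le M\le\infty$, $1\le p\le\infty$, $n\ge1$, and $k\ge1$,
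$$\sup_{P\in\mathcal P(\eta,M)}\big(E\|\bar Q_n-Q_P\|_p^k\big)^{1/k}\le C_k\,\varepsilon_n(p,M).$$

For $M=\infty$, the minimax rate is therefore $n^{-1/2}$, $n^{-1/2}(\log n)^{2/(d+1)}$, or $n^{-(d+1)/(4p)}$, according as $p$ is less than, equal to, or greater than $(d+1)/2$.

The two theorems also show exactly what a bound on the density contributes. For $p<\kappa$, it does not affect the order of the risk. For $p=\infty$ and $M\ge M_0$, the minimax risk is of order $\min\{1,M^{2/(d-1)}n^{-1/2}\}$. Hence consistency in the supremum norm is possible uniformly over $\mathcal P(\eta,M_n)$, $M_n\ge M_0$, if and only if $M_n=o(n^{(d-1)/4})$.

One might hope to do better by changing the geometry. Let $N$ be a norm on $\mathbb R^d$ with dual unit ball $K$. As in Chaudhuri (1996), let $Q_P^N(u)$ minimize $E\,N(X-q)-\langle u,q\rangle$, for $u$ in the interior of $K$.

**Theorem 3.1.3.** For every norm $N$, $1\le p\le\infty$, $n\ge1$, and every estimate $\tilde Q_n$, some $P\in\mathcal P(0,\infty)$ satisfies
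$$\Pr\{\|\tilde Q_n-Q^N_P\|_{L^p(rK)}\ge c_N\,\varepsilon_n(p,\infty)\}\ge1/4,$$
where $c_N>0$ depends only on $N$, $p$, and $r$.

Thus the Euclidean norm gives the best worst-case rate of all norms, simultaneously for all $p$.

### 3.2 A Bahadur Representation for Every Distribution

Below the critical exponent, the quantile process converges without any regularity condition. By scale equivariance, Theorem 2.2.1 defines $DQ_P$ almost everywhere for every $P$. Put
$$\xi(x,u)=DQ_P(u)\{S(x-Q_P(u))+u\}.$$

**Theorem 3.2.1.** Let $1\le p<\kappa$. For every distribution $P$ on $\mathbb R^d$,
$$\Big\|\hat Q_n-Q_P-n^{-1}\sum_{i=1}^n\xi(X_i,\cdot)\Big\|_p=o_P(n^{-1/2}),$$
and $n^{1/2}(\hat Q_n-Q_P)$ converges weakly in $L^p(B_r)$ to a centered Gaussian element. If $p\ge\kappa$ and $P$ is uniform on two points, then $n^{1/2}\|\hat Q_n-Q_P\|_p\to\infty$ in probability.

When $P$ has a bounded density, $\xi$ is the influence function in theorem 3.1.1 of Chaudhuri (1996). Here $P$ may have atoms, may lack all moments, and may be carried by a line.

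### 3.3 The Multivariate Interquartile Range

Let $\lambda_P(r)$ be the volume of the quantile ball $\bigcup_{|u|\le r}\mathcal Q_P(u)$. The value $\lambda_P(1/2)$ is Chaudhuri's interquartile range, and Serfling (2004) studied $\lambda_P$ as a scale curve. The univariate interquartile range cannot be estimated consistently, uniformly over all distributions on an interval. Its multivariate version can. Put
$$\omega(\delta)=\begin{cases}\delta^{1/2},&d=2,\\ \delta\log(e+1/\delta),&d=3,\\ \delta,&d\ge4.\end{cases}$$

**Theorem 3.3.1.** Suppose in addition that $\eta<r$. Then, for all $n\ge1$,
$$c\,\omega(n^{-1/2})\le\inf_{\tilde\lambda_n}\ \sup_{P\in\mathcal P(\eta,\infty)}E|\tilde\lambda_n-\lambda_P(r)|\le C\,\omega(n^{-1/2}).$$
The upper bound is attained by $\min\{\lambda_{P_n}(r),\operatorname{vol}B_{L_r}\}$, which equals $\lambda_{P_n}(r)$ when $\eta=0$.

## 4. SOME CONCLUDING REMARKS

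1. The deterministic results are sharp as well. For a symmetric two-point distribution, (A.8) below shows that a transfer of mass $a$ changes the quantile function by at least $c\,aW_p(a)$ in $L^p$. If $DQ_P$ belonged to $L^\kappa$ near the origin, then (A.6) would give a change of order $a$ for $p=\kappa$ and small $r$. So the range $p<\kappa$ in Theorem 2.2.1 cannot be enlarged.

2. Consider an $L$ estimate $\int_{B_r}\bar Q_n(u)w(u)\,du$. By Hölder's inequality, it is $n^{1/2}$ consistent uniformly over $\mathcal P(\eta,\infty)$ whenever $w\in L^m$ for some $m>(d+1)/(d-1)$. This covers the trimmed mean of Chaudhuri (1996) and some unbounded weights.

3. The $l_1$ norm gives the vector of marginal quantiles. For two-point distributions on a coordinate axis, a transfer of mass $a$ changes this vector by a constant on a slab of indices of width $2a$. Its minimax risk is thus at least $cn^{-1/(2p)}$ in every dimension. The improvement with $d$ found here depends on the choice of norm.

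4. We have not determined how the constants depend on $d$, or on $r$ as $r\to1$. The upper bounds concern the Euclidean norm only.

## APPENDIX: PROOFS

We drop the subscript $P$ when there is no ambiguity. The lower bounds use Le Cam's two-point argument (Tsybakov 2009, chap. 2) in the following form. Suppose that $n\chi^2(P',P)\le1/2$, so that the two laws of the sample are within total variation distance $1/2$. If the parameters of $P$ and $P'$ are at distance $D$, then under one of them any estimate errs by at least $D/2$ with probability at least $1/4$.

### Proof of Fact 2.1.1

For (a), note that $|x-q|-|x|$ is at least $|q|-2$ when $|x|\le1$, and is always at least $-|q|$. Hence
$$\varphi(q)-\langle u,q\rangle\ge(1-s-2\eta)|q|-2,$$
whereas the left side vanishes at $q=0$.

For (b), the point $q$ minimizes the convex function $\varphi_P(\cdot)-\langle u,\cdot\rangle+\Delta(P,P')|\cdot-q|$. Apply the sum rule for subdifferentials.

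For (c), use the identity $S(x)=(\pi/2)^{1/2}E\{Z\operatorname{sign}\langle Z,x\rangle\}$, where $Z$ is standard normal. Let $F_Z$ and $F_{n,Z}$ be the true and empirical distribution functions of $\langle Z,X\rangle$ given $Z$. Then
$$\Delta(P,P_n)\le(2\pi)^{1/2}E_Z\{|Z|\sup_t|F_{n,Z}(t)-F_Z(t)|\}.$$
The claim follows from Minkowski's inequality and the bound $\Pr(\sup|F_{n,Z}-F_Z|>y\mid Z)\le2e^{-2ny^2}$ of Massart (1990). ∎

### Proof of Theorem 2.2.1

We first suppose that $P$ is *smooth*, by which we mean the convolution of a distribution with a compactly supported $C^\infty$ density. Then $\varphi$ is $C^\infty$, with positive definite Hessian
$$H(q)=E\big[|X-q|^{-1}\{I-S(q-X)S(q-X)^T\}\big].$$
So $Q=R^{-1}$ is smooth and $DQ(u)=H(Q(u))^{-1}$. Write $L=L_s$, $J=L+1$, $\gamma=(1-s-2\eta)/4$, and
$$E_h=\{u\in B_s:\|DQ(u)\|\ge1/h\}.$$
In Steps 1–3 we take $h\le h_0$, where $h_0$ is a sufficiently small constant.

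*Step 1: There is mass on both sides of the quantile.* Let $u\in E_h$ and $q=Q(u)$. Let $v$ be a unit eigenvector for the largest eigenvalue of $DQ(u)$. Write $\Pi_v$ for the orthogonal projection onto $v^\perp$, and put $\sigma(x)=|\Pi_vS(q-x)|$. Then
$$E\{\sigma(X)^2/|X-q|\}=\langle H(q)v,v\rangle\le h.\tag{A.1}$$
In particular, $E\{\sigma(X)^2;|X|\le1\}\le Jh$.

Let $A_\pm=\{x\in B_1:\pm\langle x-q,v\rangle>0\}$. On $A_-$ we have $\langle S(q-x),v\rangle\ge1-\sigma(x)^2$, so that
$$s\ge\langle u,v\rangle\ge2P(A_-)-1-Jh.$$
Since $P(A_+)+P(A_-)\ge1-\eta$, this gives $P(A_+)\ge2\gamma-Jh/2\ge\gamma$. In the same way, $P(A_-)\ge\gamma$.

*Step 2: The direction $v$ is almost constant on $E_h$.* Fix $u_0\in E_h$, with corresponding $q_0,v_0,\sigma_0$, and write $\Pi=\Pi_{v_0}$. Put $\theta=(4Jh/\gamma)^{1/2}\le1/2$ and
$$G=\{x\in B_1:\sigma(x)\le\theta,\ \sigma_0(x)\le\theta\}.$$
Markov's inequality gives $P(B_1\setminus G)\le\gamma/2$. Hence there are points $x_\pm\in G\cap A_\pm$. If $D>0$ denotes the diameter of $G$, then
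$$|x_+-q|\le2\langle x_+-q,v\rangle\le2\langle x_+-x_-,v\rangle\le2D.$$
Every $x\in G$ therefore satisfies $|x-q|\le3D$ and $|\Pi_v(x-q)|\le3\theta D$. The same holds with $q_0,v_0$ in place of $q,v$.

Choose $x,y\in G$ with $|x-y|\ge D/2$, and let $w=S(x-y)$. Then $|\Pi_vw|$ and $|\Pi w|$ are at most $12\theta$. Because $\|\Pi_v-\Pi_w\|=|\Pi_vw|$ for unit vectors, we obtain $\|\Pi_v-\Pi\|\le24\theta$. For small $h_0$, it follows that
$$\langle DQ(u)v_0,v_0\rangle\ge\|DQ(u)\|\langle v,v_0\rangle^2\ge\tfrac12\|DQ(u)\|.\tag{A.2}$$
It also follows that $|\Pi S(q-x)|\le\sigma(x)+24\theta$ for all $x$. Using any $x\in G$, we get
$$|\Pi(q-q_0)|\le|\Pi(q-x)|+|\Pi(q_0-x)|\le26J\theta.$$

*Step 3: The set $E_h$ lies in a cylinder.* By (A.1) and Step 2,
$$E\{|\Pi S(q-X)|;\,|X|\le2J\}\le(3Jh)^{1/2}+24\theta,$$
and the same holds for $q_0$. For $|x|>2J$, use the identity
$$S(q-x)-S(q_0-x)=\frac{(q-q_0)+(|q_0-x|-|q-x|)\,S(q_0-x)}{|q-x|}.$$
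Here $|q-x|\ge J$ and $1\le|q_0-x|\le3|q-x|$. The image of the right side under $\Pi$ thus has norm at most $26\theta+6L\sigma_0(x)/|q_0-x|$. By the Cauchy–Schwarz inequality and (A.1), the integral of this bound over $\{|x|>2J\}$ with respect to $P$ is at most $Ch^{1/2}$. Since $u=R(q)$ and $u_0=R(q_0)$, we conclude that
$$|\Pi(u-u_0)|\le Ch^{1/2}\quad\text{and}\quad|\Pi u|\le\eta+Ch^{1/2}\qquad(u\in E_h).\tag{A.3}$$

*Step 4: Integration along the axis.* The function $\langle DQ\,v_0,v_0\rangle$ is nonnegative and is the derivative of $\langle Q,v_0\rangle$ in the direction $v_0$. Its integral over any chord of $B_s$ parallel to $v_0$ is at most $2L$. Hence (A.2) and (A.3) give
$$\int_{E_h}\|DQ\|\,du\le Ch^{(d-1)/2}\qquad(h\le h_0).\tag{A.4}$$
Let $T=\operatorname{tr}DQ$, so that $\|DQ\|\le T\le d\|DQ\|$. Integration along coordinate chords gives $\int_{B_s}T\le C$. Together with (A.4), this yields
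$$\int_{B_s}(T-t)_+\,du\le Ct^{1-\kappa}\qquad(t>0).\tag{A.5}$$

Suppose next that $M<\infty$. The part of $B_1$ within distance $t$ of a line has probability at most $CMt^{d-1}$, whereas $P(B_1)>1/2$. For $|q|\le L$ and $|v|=1$, it follows that
$$\langle H(q)v,v\rangle\ge J^{-3}E\{|\Pi_v(X-q)|^2;|X|\le1\}\ge c\,h_M.$$
Thus $T\le C/h_M$ on $B_s$.

*Step 5: General distributions.* For $k\ge2$, let $P^{(k)}$ be the law of $(1-1/k)X+Z/k$, where $Z$ is independent of $X$ and has a $C^\infty$ density supported in $B_1$. This law is smooth and belongs to $\mathcal P(\eta,2^dM)$. The corresponding functions $\varphi_k$ are 1-Lipschitz and converge pointwise to $\varphi$. By Fact 2.1.1(a), $\psi_k\to\psi$ uniformly on $B_s$.

Inequality (A.5) implies that $\operatorname{vol}\{u\in B_s:T_k>2t\}\le Ct^{-\kappa}$. The Hessians $D^2\psi_k$ are therefore bounded in $L^p(B_s)$ for $1<p<\kappa$, and they converge weakly there to the distributional Hessian $D^2\psi=DQ$. Both (A.5) and the bound $T\le C/h_M$ pass to the weak limit by convexity, and they imply the theorem. ∎

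### Proof of Theorem 2.2.2

Take $s=(r+1-2\eta)/2$ and $\delta_0=(s-r)/5$. Fix $u\in B_r$, and write $\operatorname{Av}f(u)$ for the mean of $f$ over $u+B_{4\delta}$. We bound the oscillation of $\partial\psi$ by an average of the Laplacian $T$ of $\psi$. A similar device was used by Carlier, Delalande, and Mérigot (2025).

By Poincaré's inequality, subtracting a suitable affine function from $\psi$ leaves a convex function $g$ with $\operatorname{Av}|g|(u)\le C\delta^2\operatorname{Av}T(u)$. For $y\in u+B_{2\delta}$ and $w\in B_\delta$, convexity gives
$$2g(y+w)-g(y+2w)\le g(y)\le\{g(y+w)+g(y-w)\}/2.$$
Averaging over $w$ shows that $|g(y)|\le C\operatorname{Av}|g|(u)$. All subgradients of $g$ on $u+B_\delta$ therefore have norm at most $C\delta\operatorname{Av}T(u)$. By Fact 2.1.1, both $Q_P(u)$ and $Q_{P'}(u)$ belong to $\partial\psi(u+B_\delta)\subset B_{L_s}$. Hence
$$|Q_{P'}(u)-Q_P(u)|\le C\min\{1,\delta\operatorname{Av}T(u)\}.\tag{A.6}$$
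This is at most $C\delta/(\delta+h_M)$, which settles the case $p=\infty$.

For $p<\infty$, let $\Psi(t)=p\int_0^t\min(y,1)^{p-1}dy$. This function is convex and dominates $\min(t,1)^p$. Jensen's inequality, Fubini's theorem, and Theorem 2.2.1 give
$$\|Q_{P'}-Q_P\|_p^p\le C\int_{B_s}\Psi(\delta T)\,du\le C\int_0^{C/h_M}\delta\min(\delta t,1)^{p-1}\min(1,t^{-\kappa})\,dt,$$
where the upper limit is infinite if $M=\infty$.

If $h_M\ge\delta$, bound $\min(\delta t,1)$ by $\delta t$ to obtain $C\delta^pW_p(h_M)^p$. If $h_M<\delta$, the range $t\le1/\delta$ contributes at most $C\delta^pW_p(\delta)^p$. The remaining range contributes at most $C\delta^\kappa\le C\delta^pW_p(\delta)^p$, because $\kappa>1$. In both cases the bound is at most $C\delta^pW_p(\delta+h_M)^p$. ∎

### Proof of Theorems 3.1.1 and 3.1.3

Multiplying $N$ and $u$ by the same positive number does not change the quantile. We may thus assume that $B_1\subset K$ and that some unit vector $v$ lies on the boundary of $K$. Then $N(x)\ge|x|$ for all $x$. Also $N(v)=1$, because a hyperplane supporting $K$ at $v$ supports $B_1$.

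*The distributions.* For $|\alpha|\le1/4$, let $P_\alpha$ be the law of
$$X=\zeta Vv+bZ.$$
Here $\zeta=\pm1$ with probabilities $1/2\pm\alpha$, the variable $V$ takes values in $[1/2,3/4]$ and has mean $m$, and $Z$ is uniform on the unit ball of $v^\perp$. The three are independent. Put $z_0=r/16$. We assume that $0\le b\le z_0$, and that $b=0$ if $N$ is not the Euclidean norm. Then $P_\alpha(B_1)=1$.

Let
$$\psi_\alpha(u)=\sup_q\{\langle u,q\rangle-E_\alpha N(X-q)\}.$$
The quantile function $Q_\alpha$ equals $\nabla\psi_\alpha$ almost everywhere. Moreover, $\psi_\alpha(u)$ is convex in $\alpha$, being a supremum of affine functions of $\alpha$.

*Bounds for $\psi_\alpha$.* Write $u=yv+z$, with $z\perp v$ and $|u|<1$. We claim that
$$\tfrac14|y+2\alpha|-2b^2\le\psi_\alpha(u)+m\le|y+2\alpha|+2|z|^2.\tag{A.7}$$
Note first that $E_\alpha|t-\zeta V|\ge m-2\alpha t$, with equality when $|t|\le1/2$.

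For the left inequality, take $q=tv$ with $t=\pm1/4$. Since $|t-\zeta V|\ge1/4$, we have $N(X-q)\le|t-\zeta V|+2b^2$, and the inequality follows.

For the right inequality, put $\beta=(1-|z|^2)^{1/2}>|y|$ and $t=\langle q,v\rangle$. Then
$$N(q-X)\ge|q-X|\ge\beta|t-\zeta V|+\langle z,q-X\rangle.$$
As $E_\alpha\langle z,X\rangle=0$, this gives $\psi_\alpha(u)\le\sup_t\{yt-\beta E_\alpha|t-\zeta V|\}$. The supremum is attained at some $|t|\le3/4$, where the expression is at most
$$(y+2\alpha)t-m+(1-\beta)(m-2\alpha t).$$
Since $1-\beta\le|z|^2$, this proves (A.7).

*Separation of the quantile functions.* Let $0<a\le z_0^2$ and $|z|\le z_0$. Put $h=a+b^2+|z|^2$ and $A=8h$. Then $a\le A\le1/4$, and $yv+z\in B_r$ whenever $|y|\le2A$. At $y=2A$, convexity in $\alpha$ and (A.7) give
$$\frac{\psi_a-\psi_0}{a}\ge\frac{\psi_0-\psi_{-A}}{A}\ge\frac{A/2-2h}{A}=\frac14.$$
At $y=-2A$, they give
$$\frac{\psi_a-\psi_0}{a}\le\frac{\psi_A-\psi_0}{A}\le-\frac14.$$
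Therefore, for almost every such $z$,
$$\int_{-2A}^{2A}|Q_a(yv+z)-Q_0(yv+z)|\,dy\ge a/2.$$
For $p<\infty$, Hölder's inequality and integration in $z$ now yield
$$\|Q_a-Q_0\|_p^p\ge c\,a^p\int_0^{z_0}(a+b^2+t^2)^{1-p}\,t^{d-2}\,dt.$$
The last integral is at least $cW_p(a+b^2)^p$. Indeed, it is always bounded below by a positive constant. For $p=\kappa$, the integrand is at least $c/t$ when $t^2\ge(a+b^2)/2$. For $p>\kappa$, the range $t^2\le(a+b^2)/2$ contributes at least $c(a+b^2)^{\kappa-p}$. When $p=\infty$, the bound on the integral in $y$, used for $|z|^2\le a$, gives $\|Q_a-Q_0\|_\infty\ge ca/(a+b^2)$. In all cases,
$$\|Q_a-Q_0\|_p\ge c\,a\,W_p(a+b^2).\tag{A.8}$$

*Conclusion.* Take $a=z_0^2n^{-1/2}$, so that $n\chi^2(P_a,P_0)=4na^2\le1/2$. With $b=0$, Le Cam's argument proves Theorem 3.1.3 and the case $M=\infty$ of Theorem 3.1.1.

For finite $M$, take $V$ uniform on $[1/2,3/4]$. The densities of $P_0$ and $P_a$ are then at most $C_db^{1-d}$. Choose $b$ to make this equal to $M$. We have $b\le z_0$ when $M\ge M_0$, and $b^2$ is a constant multiple of $h_M$. So (A.8) gives the required separation. ∎

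### Proof of Theorem 3.1.2

Let $\delta=\max\{\Delta(P,P_n),n^{-1/2}\}$. We claim that
$$\|\bar Q_n-Q_P\|_p\le C\,\delta\,W_p(n^{-1/2}+h_M).$$
If $\delta\le\delta_0$, this follows from Theorem 2.2.2, since $W_p$ is nonincreasing and the projection is a contraction that fixes $Q_P(u)$. If $\delta>\delta_0$, it holds because the left side is bounded and $W_p\ge1/2$ on $(0,2]$. Now take moments and use Fact 2.1.1(c). ∎

### Proof of Theorem 3.2.1

After rescaling, we may assume that $P\in\mathcal P(\eta,\infty)$ for some $\eta$ with $r+2\eta<1$. We use Alexandrov's theorem in its form for subdifferentials (Rockafellar and Wets 1998, thm. 13.51). For almost every $u$, the set $\mathcal Q(u)$ is a single point $q$, and
$$\sup_{q'\in\mathcal Q(u')}|q'-q-DQ(u)(u'-u)|=o(|u'-u|)\qquad(u'\to u).\tag{A.9}$$
This derivative agrees almost everywhere with the Sobolev derivative. Fix such a $u$. By (A.9) and Fact 2.1.1, $q_n=\hat Q_n(u)$ satisfies $q_n-q=O_P(n^{-1/2})$.

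Suppose that $q$ is an atom of $P$. There are countably many atoms, so after discarding a null set we may assume that $u$ is interior to the ball $\partial\varphi(q)$. Then $\mathcal Q=\{q\}$ near $u$ and $DQ(u)=0$. Also $q_n=q$ with probability tending to one.

Suppose that $q$ is not an atom, so that $u=R(q)$. Put $Z_n=R_{P_n}(q)-u$. The coordinates of the functions $x\mapsto S(y-x)$, $y\in\mathbb R^d$, form bounded semialgebraic families. They are therefore VC-subgraph classes and are Donsker (van der Vaart and Wellner 1996, secs. 2.5–2.6). The map $y\mapsto S(y-X)$ is continuous in $L^2(P)$ at $q$. Asymptotic equicontinuity then shows that
$$\varphi_{P_n}-\varphi_P-\langle Z_n,\cdot\rangle$$
has Lipschitz constant $o_P(n^{-1/2})$ on $q+B_{n^{-1/4}}$. The proof of Fact 2.1.1(b) applies locally, because a local minimum of a convex function is global. With probability tending to one, it gives $q_n\in\mathcal Q(u_n)$, where $u_n=u-Z_n+o_P(n^{-1/2})$. By (A.9), $q_n-q=-DQ(u)Z_n+o_P(n^{-1/2})$.

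In both cases,
$$U_n(u)=n^{1/2}\Big\{\hat Q_n(u)-Q(u)-n^{-1}\sum_i\xi(X_i,u)\Big\}\to0$$
in probability. Hence $E\int_{B_r}\min(1,|U_n|)\,du\to0$.

Choose $p<p'<\kappa$. For almost every $u$, the variables $\xi(X_i,u)$ are centered and bounded by $2\|DQ(u)\|$. Thus
$$E\Big\|n^{-1/2}\sum_i\xi(X_i,\cdot)\Big\|_{p'}^{p'}\le C\int_{B_r}\|DQ\|^{p'}du<\infty.$$
With Theorem 2.2.2, this gives $\|U_n\|_{p'}=O_P(1)$. Hölder's inequality now yields $\|U_n\|_p\to0$ in probability.

For the weak limit, let $\nu$ be the finite measure $\|DQ\|^p\,du$ on $B_r$. The function $\xi(X,\cdot)/\|DQ\|$ is a bounded, centered random element of $L^{\max(p,2)}(\nu;\mathbb R^d)$. This space has type 2, so every centered, square-integrable element satisfies the central limit theorem there (Hoffmann-Jørgensen and Pisier 1976). Multiplication by $\|DQ\|$ maps the space continuously into $L^p(B_r)$, which proves the convergence.

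For the last assertion, equivariance allows us to take $P=P_0$ with $V=1/2$ and $b=0$. The empirical distribution is then $P_\alpha$ with $\alpha=a_n$, where $n^{1/2}a_n$ has a nondegenerate normal limit. By (A.8) and reflection symmetry, with probability tending to one,
$$n^{1/2}\|\hat Q_n-Q\|_p\ge c\,n^{1/2}|a_n|\,W_p(|a_n|).$$
The right side tends to infinity in probability when $p\ge\kappa$. ∎

### Proof of Theorem 3.3.1

The quantile ball and the set $\{q:|R_P(q)|\le r\}$ differ only at atoms of $P$, so they have the same volume.

*Upper bound.* We show that, for all $\delta$ below a suitable constant,
$$\operatorname{vol}\{q:\big||R(q)|-r\big|<\delta\}\le C\omega(\delta).\tag{A.10}$$
Under the smoothing of Step 5 above, $R_{P^{(k)}}\to R_P$ away from the atoms. By Fatou's lemma, it is enough to treat smooth $P$. Take $s=(r+1-2\eta)/2$. The left side of (A.10) then equals $\int_\Sigma\det DQ\,du$, where $\Sigma=\{u:||u|-r|<\delta\}\subset B_s$.

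For $|q|\le L_s$, write $H(q)=\mu I-H_1$, where $\mu=E|X-q|^{-1}\ge c$ and $H_1$ is positive semidefinite with trace $\mu$. At most one eigenvalue of $H_1$ exceeds $\mu/2$. Hence $\det DQ\le C\|DQ\|$ on $B_s$.

For small $h$, (A.3) shows that $E_h$ is covered by parallel lines whose cross section has $(d-1)$-dimensional volume at most $Ch^{(d-1)/2}$. These lines pass within $(\eta+r)/2<r$ of the origin, so each meets $\Sigma$ in a set of length at most $C\delta$. Since also $\operatorname{vol}\Sigma\le C\delta$, we have
$$\operatorname{vol}(\Sigma\cap E_{1/t})\le C\delta\min(1,t^{-(d-1)/2})\qquad(t>0).$$
Using (A.4) on $E_\delta$, we obtain
$$\int_\Sigma\|DQ\|\,du\le C\delta\int_0^{1/\delta}\min(1,t^{-(d-1)/2})\,dt+C\delta^{(d-1)/2}\le C\omega(\delta).$$
This proves (A.10).

Now let $\delta=2\max\{\Delta(P,P_n),n^{-1/2}\}$. We have $|R_{P_n}-R_P|<\delta$ almost everywhere. The error of the truncated estimate is therefore at most $C\omega(\delta)$; for large $\delta$, this holds because the error is bounded. Since $\omega(\delta)\le n^{1/2}\delta\,\omega(n^{-1/2})$, Fact 2.1.1(c) gives the upper bound.

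*Lower bound.* Fix a unit vector $v$, put $m_0=(1-r)/8$, and let $\rho\in(0,1)$. Let $P$ place masses $m_j$ at the points $x_jv$, as follows.

| $x_j$ | $-1$ | $-\rho$ | $0$ | $\rho$ | $1$ |
|---|---|---|---|---|---|
| $m_j$ | $m_0$ | $1/2-m_0$ | $r/2$ | $3m_0$ | $m_0$ |

Let $P^*$ be uniform on $\{-v,v\}$. Put $P'=(1-a)P+aP^*$, with $a=m_0n^{-1/2}$. Then $n\chi^2(P',P)\le na^2/(2m_0)\le1/2$.

Apply Fact 2.1.1(a) to $X/\rho$, with $2m_0$ in place of $\eta$ and $s=r+2m_0$. It shows that $\{|R_P|\le r+ar/2\}$ lies in the ball of radius $\rho/m_0$ about the origin. The function $R_{P^*}$ is continuous near the origin and vanishes there. We can thus fix $\rho$, depending only on $r$, so that $|R_{P^*}|\le r/2$ on this ball. On the set $\{|R_P|\le r+ar/2\}$, we then have
$$|R_{P'}|\le(1-a)(r+ar/2)+ar/2\le r.$$
Consequently,
$$\lambda_{P'}(r)-\lambda_P(r)\ge\operatorname{vol}\{q:r^2<|R_P(q)|^2\le r^2(1+a)\}.\tag{A.11}$$

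Write $q=xv+z$, with $0<x<\rho$ and $z\perp v$, and let $\tau=|z|^2$. Then
$$|R_P(q)|^2=\Big(\sum_j\frac{m_j(x-x_j)}{\{(x-x_j)^2+\tau\}^{1/2}}\Big)^2+\tau\Big(\sum_j\frac{m_j}{\{(x-x_j)^2+\tau\}^{1/2}}\Big)^2.$$
At $\tau=0$ this equals $r^2$. It therefore has the form $r^2+\tau F(x,\tau)$, where $F$ is smooth up to $\tau=0$ and
$$F(x,0)=\Big(\sum_j\frac{m_j}{|x-x_j|}\Big)^2-r\sum_j\frac{m_j\operatorname{sign}(x-x_j)}{(x-x_j)^2}.$$
As $x\downarrow0$, we have $x^2F(x,0)\to-r^2/4$. As $x\uparrow\rho$, we have $F(x,0)\to+\infty$. So there are $0<x'<x''<\rho$ and $t_0>0$ such that $F(x',\tau)<0$ and $F(x'',\tau)>1$ for $0\le\tau\le t_0^2$.

The function $F$ is Lipschitz on $[x',x'']\times[0,t_0^2]$. For each $0<\tau\le t_0^2$, the set of $x\in[x',x'']$ with $0<F(x,\tau)\le r^2a/\tau$ must therefore have length at least $c\min(1,a/\tau)$. By (A.11),
$$\lambda_{P'}(r)-\lambda_P(r)\ge c\int_0^{t_0}\min(1,a/t^2)\,t^{d-2}\,dt\ge c\,\omega(a).$$
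Both $P$ and $P'$ belong to $\mathcal P(0,\infty)$, and Le Cam's argument completes the proof. ∎
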